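\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Universality of kernels on symmetric spaces:\\ a proof without spherical functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Said, Da Costa, Steinert and Mostajeran showed that a non-zero, continuous, positive-definite invariant kernel on a symmetric space of non-compact type is $C_0$-universal, provided it is integrable and vanishes at infinity. This note gives a short proof, valid in every rank, which uses no spherical functions, no inversion or Plancherel formula, no $c$-function and no heat kernel. The problem is transferred to a Euclidean space by projecting along horocycles. The projection of an integrable radial function has exponential moments, by a change of variables in a Haar integral. It also determines the function, because approximate eigenfunctions of the Laplacian are almost invariant along horocycles. The theorem then follows from the identity theorem for ordinary Laplace transforms. The companion results for compact symmetric and homogeneous spaces are recovered from a single finite-dimensional computation.
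\end{abstract}

\section{Introduction}

A positive-definite kernel $\mathcal{K}$ on a space $X$ generates a reproducing-kernel Hilbert space $\mathcal{H}$, and a learning method based on $\mathcal{K}$ can only approximate functions in the closure of $\mathcal{H}$. The kernel is called $C_0$-universal when $\mathcal{H}$ is uniformly dense in the space $C_0(X)$ of real continuous functions vanishing at infinity. For compact $X$, one says $C$-universal.

Throughout, $X = G/K$, where $G$ is a Lie group and $K$ a compact subgroup, and $o = K$ is the base point. Functions on $X$ are identified with right $K$-invariant functions on $G$. Kernels are real, symmetric, continuous and invariant under $G$, so that
\begin{equation} \label{eq:f}
\mathcal{K}(g_1o,g_2o) = f(g_2^{-1}g_1), \qquad \text{where } f(g) = \mathcal{K}(go,o).
\end{equation}
The function $f$ is bi-invariant, that is, constant on double cosets $KgK$. The kernel is called $C_0$ if $f \in C_0(X)$, and integrable if $f \in L^1(X,\mathrm{vol})$. It is called positive-definite if its Gram matrices are positive semidefinite.

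For a positive-definite $C_0$ kernel, the functions $\mathcal{K}(x,\cdot)$ span a dense subspace of $\mathcal{H}$, and $\Vert \cdot \Vert_\infty \leq \mathcal{K}(o,o)^{1/2}\Vert \cdot \Vert_{\mathcal{H}}$. Their span therefore has the same uniform closure as $\mathcal{H}$. By the Hahn-Banach and Riesz theorems, $\mathcal{K}$ is universal if and only if $\mu = 0$ is the only finite signed measure with
\begin{equation} \label{eq:ann}
\int_X \mathcal{K}(x,y)\,\mu(dy) = 0 \qquad \text{for all } x \in X.
\end{equation}
This criterion is standard~\cite{micchelli,sriperumbudur}.

Following the sufficient conditions obtained in~\cite{steinert}, Said, Da Costa, Steinert and Mostajeran~\cite{said} proved three universality theorems. Two of them (Theorems 2.1 and 3.1 there) characterise universal kernels on compact spaces by their Fourier coefficients. Section \ref{sec:compact} derives both from (\ref{eq:ann}), without expanding the kernel in a series.

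The third (Theorem 4.1 there) is the main subject of this note. It says that, on a symmetric space of non-compact type, integrability already forces universality. The proof in~\cite{said} combines the $L^1$-Godement theorem~\cite{dacosta}, Harish-Chandra's inversion formula, the Gindikin-Karpelevich formula, the holomorphic extension of spherical transforms, Fourier transforms of measures in the principal series, and the spectral formula for the heat kernel. Section \ref{sec:noncompact} gives a proof which assumes none of these. Apart from general analysis and the basic structure of semisimple Lie groups, it needs only the self-adjointness of the Laplacian. Section \ref{sec:examples} illustrates the argument.

Several ideas in this proof have earlier sources. Reduction to bi-invariant functions and the use of holomorphy are familiar from Tauberian theory on symmetric spaces, and holomorphy is also central to~\cite{said}. The closest older result is Sitaram's theorem~\cite{sitaram} that a probability measure on $X$ is determined by its values on the translates of one Borel set of finite positive volume (see also~\cite{mohanty}). The statements of the two lemmas below are classical as well. Lemma \ref{lem:moments} is contained in the Helgason-Johnson theorem~\cite{hj}, and the change of variables which proves it is a form of the mass-transport principle~\cite{blps}. Lemma \ref{lem:inj} is the injectivity of the Abel transform, usually obtained from the theory of spherical functions (see~\cite{helgasonabel}).

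What appears to be new is the proof of this injectivity from a Rellich-type estimate, and it is this step which makes the spherical theory unnecessary. The estimate goes back to Xavier~\cite{xavier}. Ballmann, Mukherjee and Polymerakis~\cite{bmp} (Section 5) used it on homogeneous Hadamard manifolds, to prove absolute continuity of the spectrum. It is derived again below, in a few lines.

\section{Compact symmetric and homogeneous spaces} \label{sec:compact}

\subsection{Statement of the main result}

Let $G$ be compact, with normalised Haar measure. Let $\Lambda$ index its irreducible unitary representations $U_\lambda$ which have a non-zero $K$-fixed vector. For each $\lambda$, take an orthonormal basis $e_1,\ldots,e_{d_\lambda}$ whose first $r_\lambda$ elements span the $K$-fixed vectors, and put
$$
u^\lambda_{ij}(g) = \langle U_\lambda(g)e_j,e_i\rangle, \qquad
\hat{f}_{ij}(\lambda) = \int_G f(g)\,u^\lambda_{ji}(g^{-1})\,dg .
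$$
Write $\hat{f}(\lambda)$ for the matrix with entries $\hat{f}_{ij}(\lambda)$, $i,j \leq r_\lambda$. By the Peter-Weyl theorem, the functions $u^\lambda_{ki}$ with $k \leq d_\lambda$ and $i \leq r_\lambda$ are orthogonal in $L^2(X)$, have squared norm $1/d_\lambda$, and span a uniformly dense subspace of $C(X,\mathbb{C})$~\cite{helgason} (Chapter V).

\begin{theorem}[\cite{said}] \label{th:compact}
A continuous, positive-definite invariant kernel $\mathcal{K}$ on $X$ is $C$-universal exactly when all the matrices $\hat{f}(\lambda)$, $\lambda \in \Lambda$, are Hermitian positive-definite.
\end{theorem}

On a symmetric space of compact type, $r_\lambda = 1$ and $\hat{f}(\lambda)$ is a positive multiple of the spherical coefficient of $f$. The condition then says that all spherical coefficients are strictly positive.

\subsection{Proof of the main result}

The argument is a version of the feature criterion of~\cite{micchelli}. Since $\mathcal{K}$ is continuous and positive-definite, $Tv(x) = \int_X \mathcal{K}(x,y)v(y)\,dy$ is a positive operator, where $dy$ is the invariant probability measure. For $i \leq r_\lambda$, (\ref{eq:f}) gives
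\begin{equation} \label{eq:block}
Tu^\lambda_{ki}(g) = \int_G f(z)\,u^\lambda_{ki}(gz^{-1})\,dz = \sum_{j \leq r_\lambda} \hat{f}_{ij}(\lambda)\,u^\lambda_{kj}(g).
\end{equation}
There are no terms with $j > r_\lambda$, because $\int_G f(z)U_\lambda(z^{-1})e_i\,dz$ is fixed by $K$. In particular, $\hat{f}_{ij}(\lambda) = d_\lambda\langle Tu^\lambda_{ki},u^\lambda_{kj}\rangle$, so $\hat{f}(\lambda)$ is Hermitian positive semidefinite.

If some $\hat{f}(\lambda)$ is singular, (\ref{eq:block}) provides a continuous $v \neq 0$ with $Tv = 0$. The real or the imaginary part of $v\,dy$ is then a non-zero solution of (\ref{eq:ann}). If all $\hat{f}(\lambda)$ are invertible, (\ref{eq:block}) shows that each $u^\lambda_{ki}$ with $i \leq r_\lambda$ is of the form $Tv$. By Fubini's theorem, a solution $\mu$ of (\ref{eq:ann}) annihilates all these functions, and so $\mu = 0$. \qed

\section{Non-compact symmetric spaces} \label{sec:noncompact}

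\subsection{Statement of the main result}

Now let $X$ be a symmetric space of non-compact type. Passing to the identity component, one may take $G$ to be connected and semisimple with finite centre, and $K$ maximal compact. The metric on $X$ will be the one given by the Killing form. This loses no generality, since all invariant metrics have proportional volume measures.

\begin{theorem}[\cite{said}] \label{th:main}
Every non-zero, continuous, positive-definite invariant kernel on $X$ which is $C_0$ and integrable is $C_0$-universal.
\end{theorem}

The zero kernel must of course be excluded, as it tacitly is in~\cite{said}.

The following background is standard~\cite{knapp} (Chapters VI to VIII). Let $G = ANK$ be an Iwasawa decomposition, with $A = \exp \mathfrak{a}$, $N = \exp\mathfrak{n}$, and $\mathfrak{n}$ the sum of the positive root spaces $\mathfrak{g}_\alpha$. Put $m_\alpha = \dim \mathfrak{g}_\alpha$ and $\rho = \frac12\sum_{\alpha > 0} m_\alpha\,\alpha$. Each element of the group $S = AN$ is uniquely written
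$$
s = \exp(a(s))\,n(s), \qquad a(s) \in \mathfrak{a},\ n(s) \in N,
$$
and $a : S \rightarrow \mathfrak{a}$ is a homomorphism. The map $s \mapsto so$ identifies $S$ with $X$. The metric becomes a left-invariant metric on $S$, for which $\mathfrak{a}$ and the positive root spaces are mutually orthogonal. The volume becomes a left Haar measure $ds$. The group $G$ is unimodular, with Haar measure $dg = ds\,dk$ for $g = sk$, where $dk$ has mass one.

For any Lie group $P$, with left Haar measure $dp$ and $\delta_P = |\det \mathrm{Ad}_P|$,
\begin{equation} \label{eq:haar}
\int_P F(pq)\,dp = \delta_P(q)\int_P F(p)\,dp, \qquad
\int_P F(p^{-1})\,dp = \int_P F(p)\,\delta_P(p)\,dp .
\end{equation}
In particular, this holds for $S$, with $\delta_S(s) = e^{2\rho(a(s))}$.

Finally, $\Delta$ denotes the non-negative Laplacian of $X$. On right $K$-invariant functions, $-\Delta$ agrees with the Casimir operator of $G$, which commutes with left and right translations~\cite{helgason} (Chapter II). As on any complete manifold, the closure of $\Delta$ on $C_c^\infty(X)$ is self-adjoint in $L^2(X)$~\cite{strichartz}. This closure is again written $\Delta$.

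\subsection{Projection along horocycles}

Let $\mathcal{B}$ be the space of real, integrable, bi-invariant functions on $G$. For $h \in \mathcal{B}$, let $\nu_h$ be the image of the measure $h(s)\,ds$ under $a : S \rightarrow \mathfrak{a}$. Its Laplace transform is
\begin{equation} \label{eq:laplace}
L_h(z) = \int_S h(s)\,e^{z(a(s))}\,ds,
\end{equation}
defined for those $z \in \mathfrak{a}^* + \mathrm{i}\,\mathfrak{a}^*$ at which the integral converges absolutely. Two properties are needed.

\begin{lemma} \label{lem:moments}
There is a convex set $\Omega \subset \mathfrak{a}^*$, which contains $\rho$ and has non-empty interior $\Omega^o$, such that $L_{|h|}(\eta) \leq \Vert h \Vert_1$ for all $h \in \mathcal{B}$ and $\eta \in \Omega$.
\end{lemma}

\begin{lemma} \label{lem:inj}
If $h \in \mathcal{B}$ and $\nu_h = 0$, then $h = 0$ almost everywhere.
\end{lemma}

\subsection{Proof of the main result} \label{subsec:proof}

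The theorem is first deduced from the lemmas, whose proofs follow.

Let $\mu$ satisfy (\ref{eq:ann}), and let $\bar{\mu}$ be its right $K$-invariant lift to $G$. By (\ref{eq:f}), $\bar{\mu} * f = 0$. Given $u \in C_c(X)$, put $\check{u}(g) = u(g^{-1}o)$ and
$$
h(g) = (\check{u} * \bar{\mu})(g) = \int_G u(yg^{-1}o)\,\bar{\mu}(dy).
$$
Then $h$ is a continuous element of $\mathcal{B}$, with $h * f = 0$ and $h(e) = \int_X u\,d\mu$.

By Lemma \ref{lem:moments}, $L_h$ and $L_f$ are holomorphic on the connected open set $\Omega^o + \mathrm{i}\,\mathfrak{a}^*$. Bi-invariance gives $(h*f)(x) = \int_S h(s)f(s^{-1}x)\,ds$. Since $a$ is a homomorphism, Fubini's theorem yields
$$
L_h\,L_f = L_{h*f} = 0
$$
on this set. One of the two factors therefore vanishes identically. Fixing $\eta \in \Omega^o$, this means that one of the finite measures $e^\eta\,\nu_h$ and $e^\eta\,\nu_f$ on $\mathfrak{a}$ has zero Fourier transform, and so is zero. By Lemma \ref{lem:inj} and continuity, $h = 0$ or $f = 0$. The latter is excluded, so $\int_X u\,d\mu = h(e) = 0$. As $u$ was arbitrary, $\mu = 0$. \qed

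\subsubsection{Proof of Lemma \ref{lem:moments}}

One may assume $h \geq 0$. Let $P$ be any closed subgroup of $G$ containing $S$, so that $P = S\,(P \cap K)$. Its left Haar measure projects to an $S$-invariant Radon measure on $X$, which can be normalised to be the volume. The character $\delta_P$ is trivial on the compact group $P \cap K$ and on the unipotent group $N$. Thus, for $k \in P \cap K$,
$$
\delta_P(sk) = e^{\eta_P(a(s))}, \qquad \text{where } \eta_P(H) = \mathrm{tr}\left(\mathrm{ad}\,H|_{\mathrm{Lie}(P)}\right), \quad H \in \mathfrak{a}.
$$
Both $h(g)$ and $h(g^{-1})$ are functions on $X$. By (\ref{eq:haar}) and the unimodularity of $G$,
\begin{equation} \label{eq:transport}
L_h(\eta_P) = \int_P h(p)\,\delta_P(p)\,dp = \int_P h(p^{-1})\,dp = \int_G h(g^{-1})\,dg = \Vert h \Vert_1 .
\end{equation}
By convexity of the exponential, $L_h \leq \Vert h \Vert_1$ on the convex hull $\Omega$ of all the $\eta_P$. This set contains $\eta_G = 0$ and $\eta_S = 2\rho$, hence also $\rho$.

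It remains to check that the $\eta_P$ span $\mathfrak{a}^*$. Let $\alpha_1,\ldots,\alpha_r$ be the simple roots, and $\Sigma_j$ the set of roots whose coefficient on $\alpha_j$ is non-negative. The standard parabolic subgroup $P_j \supset S$ with Lie algebra $\mathfrak{g}_0 \oplus \bigoplus_{\alpha \in \Sigma_j}\mathfrak{g}_\alpha$ has $\eta_{P_j} = \sum_{\alpha \in \Sigma_j} m_\alpha\,\alpha$. This is non-zero, since its coefficient on $\alpha_j$ is positive. It is orthogonal to every $\alpha_i$ with $i \neq j$, since the reflection in $\alpha_i$ preserves $\Sigma_j$ and the multiplicities. Up to non-zero factors, the $\eta_{P_j}$ are therefore the basis dual to the simple roots. \qed

\subsubsection{Proof of Lemma \ref{lem:inj}}

From here on, $\Vert \cdot \Vert$ and $\langle \cdot,\cdot \rangle$ refer to the real space $L^2(X) = L^2(S,ds)$. By (\ref{eq:haar}), the operators
$$
R_s v(x) = e^{-\rho(a(s))}\,v(xs), \qquad x,s \in S,
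$$
are isometries of this space, and $R_{ss'} = R_sR_{s'}$. The next paragraph shows that for each $n \in N$ there is a constant $c_n$ with
\begin{equation} \label{eq:estimate}
\Vert R_n v - v\Vert^2 \leq c_n\,\Vert (\Delta - E)v \Vert\,\big(\Vert v \Vert + \Vert \Delta v \Vert\big)
\end{equation}
for all $E \in \mathbb{R}$ and all $v$ in the domain of $\Delta$. In words, approximate eigenfunctions are almost $N$-invariant.

Consider the convolution operator
$$
Tv(x) = \int_G h(g)\,v(xg)\,dg, \qquad \text{that is,} \qquad Tv = \int_S h(s)\,e^{\rho(a(s))}\,R_s v\,ds .
$$
By Lemma \ref{lem:moments}, the last integral converges absolutely in $L^2(X)$, and $T$ has norm at most $\Vert h \Vert_1$. If $R_s$ is replaced by $R_{\exp a(s)}$, this integral becomes zero, because $\nu_h = 0$. Subtracting,
\begin{equation} \label{eq:small}
\Vert Tv \Vert \leq \int_S |h(s)|\,e^{\rho(a(s))}\,\Vert R_{n(s)}v - v\Vert\,ds .
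\end{equation}

Moreover, $\Delta Tv = T\Delta v$. When $h$ has compact support and $v \in C_c^\infty(X)$, this holds because the Casimir operator commutes with right translations. Since $\Delta$ is closed, it extends to any $h \in \mathcal{B}$ by truncation to balls centred at $o$, and then to any $v$ in the domain of $\Delta$. Hence, $T$ commutes with the spectral projections of $\Delta$.

Suppose $T \neq 0$. Then $\Vert Tv \Vert = c\,\Vert v \Vert > 0$ for some $v$ in the spectral subspace of a bounded interval $[0,M)$. Cut this interval into $m$ equal parts, and decompose $v = \sum_i w_i$ accordingly. The sums $\sum_i w_i$ and $\sum_i Tw_i$ are both orthogonal, so some $w_i \neq 0$ has $\Vert Tw_i \Vert \geq c\,\Vert w_i \Vert$. Normalising it gives a unit vector $v_m$ such that, for some real $E_m$,
$$
\Vert Tv_m \Vert \geq c, \qquad \Vert \Delta v_m \Vert \leq M, \qquad \Vert (\Delta - E_m)v_m \Vert \leq M/m .
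$$
By (\ref{eq:estimate}), $\Vert R_n v_m - v_m \Vert \rightarrow 0$ as $m \rightarrow \infty$, for every $n \in N$. These norms are at most $2$, so dominated convergence in (\ref{eq:small}) gives $\Vert Tv_m \Vert \rightarrow 0$, a contradiction.

Thus $T = 0$. For $v \in C_c(X)$, the function $Tv$ is continuous, and so $\int_X hv\,d\mathrm{vol} = Tv(o) = 0$. It follows that $h = 0$ almost everywhere. \qed

\subsubsection{Proof of (\ref{eq:estimate})}

Both sides are continuous in the graph norm of $\Delta$, so it is enough to take $v \in C_c^\infty(X)$. Choose $Z \in \mathfrak{a}$ with $\alpha(Z) \geq 1$ for all positive roots $\alpha$. Let $(Y_i)$ be an orthonormal basis of $\mathfrak{a} \oplus \mathfrak{n}$, made up of bases of $\mathfrak{a}$ and of the root spaces. Then $[Z,Y_i] = b_iY_i$, where $b_i = 0$ for $Y_i \in \mathfrak{a}$ and $b_i \geq 1$ for $Y_i \in \mathfrak{n}$. As left-invariant vector fields, the $Y_i$ form an orthonormal frame, so $\langle \Delta v,v\rangle = \sum_i \Vert Y_i v\Vert^2$.

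Put $v_t = R_{\exp tZ}\,v$. The relation $\exp(\tau Y_i)\exp(tZ) = \exp(tZ)\exp(\tau e^{-tb_i}Y_i)$ implies $Y_iv_t = e^{-tb_i}R_{\exp tZ}\,Y_iv$. Therefore,
$$
\langle (\Delta - E)v_t,v_t\rangle = \sum_i e^{-2tb_i}\,\Vert Y_iv\Vert^2 - E\,\Vert v \Vert^2 .
$$
Differentiating at $t = 0$ gives the Rellich identity
\begin{equation} \label{eq:rellich}
\sum_i b_i\,\Vert Y_iv\Vert^2 = \big\langle (\Delta - E)v\,,\,\rho(Z)v - Zv\big\rangle .
\end{equation}
On the right, $\Vert Zv \Vert \leq |Z|\,\langle \Delta v,v\rangle^{1/2} \leq |Z|\,(\Vert v \Vert + \Vert \Delta v \Vert)$. For the left, write $n = \exp Y$ with $Y \in \mathfrak{n}$. Then $R_nv - v = \int_0^1 R_{\exp tY}\,Yv\,dt$, so that
$$
\Vert R_nv - v \Vert^2 \leq \Vert Yv \Vert^2 \leq |Y|^2\sum_i b_i\,\Vert Y_iv\Vert^2 .
$$
The Cauchy-Schwarz inequality in (\ref{eq:rellich}) now gives (\ref{eq:estimate}), with $c_n = |Y|^2\,(|Z| + \rho(Z))$. \qed

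\section{Examples and applications} \label{sec:examples}

\subsection{The hyperbolic plane and the line}

On the upper half-plane of curvature $-1$, one has $a = \log y$ and $\Delta = -y^2(\partial_x^2 + \partial_y^2)$. Formulas (\ref{eq:laplace}) and (\ref{eq:rellich}) become
$$
L_h(z) = \iint h(x,y)\,y^{z}\,\frac{dx\,dy}{y^2}, \qquad
\Vert y\,\partial_x v\Vert^2 = \big\langle (\Delta - E)v\,,\,\tfrac12 v - y\,\partial_y v\big\rangle .
$$
For radial $h \geq 0$, (\ref{eq:transport}) says that $L_h(1) = L_h(0)$, and the domain of holomorphy used in the proof is the strip $0 < \mathrm{Re}\,z < 1$.

On the Euclidean line, the translation group is unimodular and this strip collapses. Accordingly, the theorem fails there. The function $(\sin x/x)^2$ is positive-definite and integrable, but its Fourier transform has compact support, so its kernel is not $C_0$-universal.

\subsection{Kernels which are not positive-definite}

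Section \ref{subsec:proof} never uses positive-definiteness, which only serves to define $\mathcal{H}$. On a symmetric space of non-compact type, it therefore shows that the translates of any non-zero $K$-invariant function in $C_0(X) \cap L^1(X,\mathrm{vol})$ span a dense subspace of $C_0(X)$. Since the volume of balls grows at most exponentially, this covers the geodesic Gaussians $\exp(-t\,d(x,\cdot)^2)$, $x \in X$, for each fixed $t > 0$.

\end{document}
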